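\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\expec}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\law}{Law}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sm}{\setminus}
\newcommand{\real}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}

\title{A trichotomy for sensitivity measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Mazo turns every Dirac test, that is, every nonnegative functional that vanishes exactly at point masses, into a set function whose zeros are the superfluous subsets of inputs. Here we study the nonzero values. We show that, for independent inputs, a Dirac test obeying a finiteness and a continuity condition is of exactly one of three kinds. An erratic test can rank the nonempty subsets in any order. A universal test yields only monotone set functions, but up to a constant factor it yields every strictly increasing one. A stable test bounds the sensitivity to any subset by the sensitivities to its subsets of bounded size, and the error of freezing a subset by the sensitivities to its singletons, with polynomial factors. For concave tests and finitely many output values two explicit inequalities decide the kind. Quantile-based indices are stable. The standard deviation is universal, and we determine its range exactly. With dependent inputs stability is lost, even when the model is a prescribed smooth function.
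\end{abstract}

\section{Introduction}
\label{sec:intro}

A global sensitivity analysis starts from a function $f$ and a random vector $X$ of inputs, indexed by $D=\{1,\dots,d\}$. It attaches a number to each subset of inputs. The analyst then ranks the subsets, and freezes the inputs whose numbers are small.

Both uses rest on relations between the numbers. A subset should not matter less than its parts, and inputs that matter little separately should matter little together. For the variance and independent inputs, these relations follow from the Sobol decomposition~\cite{sobol}. We ask what remains of them in the general construction recalled next.

\subsection{Dirac tests}

A \emph{Dirac test} is a nonnegative functional $\phi$ of a probability measure that vanishes at the Dirac measures and nowhere else. It defines the set function
\begin{equation}\label{eq:tau}
  \tau(A)=\expec\phi\bigl(\law(f(X)\mid X_{D\sm A})\bigr)\qquad(A\subset D).
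\end{equation}
A subset $A$ is \emph{superfluous} if $f(X)$ is almost surely a Borel function of $X_{D\sm A}$. The main theorem of Mazo~\cite[Theorem~1]{mazo} states that $\tau$ is a \emph{sensitivity measure}: $\tau(A)=0$ if and only if $A$ is superfluous. The variance gives the total Sobol indices. Other tests give quantile-based indices~\cite{fort} or kernel-based indices~\cite{daveiga}.

\subsection{Is there anything beyond the zeros?}

Some relations between nonzero values are known. Conditioning lowers $\phi$ on average if and only if $\phi$ satisfies Jensen's inequality. For finitely many output values this means concavity~\cite{degroot}; Bect and Zhu~\cite{bect} showed that in general it is stronger. Such tests make $\tau$ monotone. With independent inputs, $\tau$ is also subadditive for particular tests, among them the variance~\cite{efron}, kernel variances~\cite{daveiga}, and the entropies of Lata{\l}a and Oleszkiewicz~\cite{latala}. For binary outputs the numbers $\tau(\{i\})$ are the $h$-influences of Keller~\cite{keller}, who bounded them from below when the test dominates the entropy.

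Other results say that few relations hold. Cover and Van Campenhout~\cite{cover} realized every strictly monotone ranking of subsets by the Bayes errors of dependent features. Farr\`as et al.~\cite{farras}, extending~\cite{ito}, realized every monotone access function by a secret sharing scheme; here this corresponds to the entropy, dependent inputs and a freely chosen $f$. Chen and Waggoner~\cite{chen} encoded set functions as values of information of independent bits, by tailoring the decision problem, and hence the test, to the set function.

\subsection{Open questions}

In practice the test is chosen first. Suppose that it is fixed and that the inputs are independent. A union of superfluous sets is then superfluous, so Mazo's theorem gives
\[
  \tau(A)=\tau(B)=0\quad\Longrightarrow\quad\tau(A\cup B)=0.
\]
For which tests does this implication come from an inequality? When it does not, which set functions can occur? And with dependent inputs, does knowing $f$ restrict $\tau$ at all?

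\subsection{Main contributions}

Our main result, Theorem~\ref{thm:main}, extends Mazo's theorem from the zeros of $\tau$ to its values. It applies to independent inputs and to every Dirac test that meets two regularity conditions. A test that violates Jensen's inequality produces every ranking. A test that satisfies it either obeys quantitative bounds with polynomial factors, or produces \emph{exactly}, up to a constant factor, every strictly increasing set function vanishing at $\emptyset$. There is no intermediate behaviour.

Theorem~\ref{thm:finite} decides between the last two cases for every continuous concave test on finitely many output values. It also settles several families of tests on the real line. For the standard deviation, Proposition~\ref{prop:sd} lists all the set functions that occur.

For dependent inputs, Proposition~\ref{prop:error} turns Mazo's theorem into an error bound, and Theorem~\ref{thm:dependent} produces every strictly increasing set function with both $\phi$ and $f$ prescribed.

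The trichotomy is stated in Section~\ref{sec:kinds} and proved in Section~\ref{sec:proof}. Criteria are given in Section~\ref{sec:criteria}. Dependent inputs are treated in Section~\ref{sec:dependent}, and Section~\ref{sec:conclusion} discusses the consequences.

\section{Three kinds of Dirac tests}
\label{sec:kinds}

This section fixes the vocabulary, states the main theorem, and illustrates it with the powers of the variance.

\subsection{Definitions}

Outputs lie in a Borel set $\cY\subset\real$ with at least two points; by Borel isomorphism any standard Borel space will do. Dirac tests are measurable and may take the value $\infty$. A \emph{model} is a pair $(f,X)$, with $f:\real^d\to\cY$ Borel, such that $\tau(D)<\infty$. The symbol $\subset$ allows equality.

A \emph{signal} is a random element of a standard Borel space, defined jointly with an output $Y$. Independence of signals always means mutual, unconditional independence. We write
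\[
  V(Y)=\phi(\law(Y)),\qquad V(Y\mid Z)=\expec\phi(\law(Y\mid Z)).
\]
The mean of a random probability measure $M$ is denoted by $\expec M$.

\begin{definition}[regular test]
A Dirac test is \emph{regular} if
\begin{itemize}
\item[(R1)] $\expec\phi(M)<\infty$ whenever $\phi(\expec M)<\infty$;
\item[(R2)] $t\mapsto\phi(tQ+(1-t)P)$ is finite and continuous on $[0,1]$ whenever $\phi(P)$ and $\phi(Q)$ are finite.
\end{itemize}
\end{definition}

Condition (R1) makes $\tau$ finite, as~\cite{mazo} requires of a sensitivity measure. Every bounded test that is continuous in total variation is regular.

We call $\phi$ a \emph{Jensen test} if $\expec\phi(M)\le\phi(\expec M)$ for all $M$. A Jensen test is concave and satisfies (R1). Applying the inequality conditionally on $Z$ gives $V(Y\mid Z,Z')\le V(Y\mid Z)$, so $\tau$ is nondecreasing. We shall often use that, for a nonnegative concave $h$ on $[0,1]$, one has $h\le2h(1/2)$ and $h(t)/t$ is nonincreasing.

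\begin{definition}[order]
The \emph{order} of a Jensen test is the least integer $k\ge1$ for which there is a finite constant $K$ such that
\begin{equation}\label{eq:order}
  V(Y)\le K\sum_{j=1}^{k+1}V(Y\mid Z_j)
\end{equation}
whenever $V(Y)<\infty$ and $Z_1,\dots,Z_{k+1}$ are independent signals. If there is no such $k$, the order is infinite.
\end{definition}

A \emph{profile} is a real function $v$ of the subsets of $D$ with $v(\emptyset)=0$ and $v(D)=1$. A model \emph{attains} $v$ if $\tau(D)>0$ and $\tau=\tau(D)v$. A \emph{capacity} is a nondecreasing profile. It \emph{propagates ties} if
\begin{equation}\label{eq:ties}
  A\subset A',\ v(A)=v(A')\quad\Longrightarrow\quad
  v(A\cup C)=v(A'\cup C)\text{ for all }C\subset D.
\end{equation}
This condition appears in Kreps's work on preferences over sets~\cite{kreps}. Every strictly increasing capacity satisfies it.

Finally, a Dirac test carries its own loss function,
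\[
  \rho(y,y')=\phi\bigl(\tfrac12\delta_y+\tfrac12\delta_{y'}\bigr),
\]
which vanishes if and only if $y=y'$.

\subsection{An error bound and a trichotomy}

We begin with a simple bound that needs no independence. The case $\tau(A)=0$ is the nontrivial half of Mazo's theorem for Jensen tests.

\begin{proposition}\label{prop:error}
Let $\phi$ be a Jensen test, and let $Y'$ be a conditionally independent copy of $f(X)$ given $X_{D\sm A}$. There is a Borel function $g$ such that
\[
  \expec\rho(f(X),g(X_{D\sm A}))\le\expec\rho(f(X),Y')\le\tau(A).
\]
\end{proposition}

\begin{proof}
If $Y_1,Y_2$ are independent with law $Q$, then $(\delta_{Y_1}+\delta_{Y_2})/2$ has mean $Q$. Hence
\begin{equation}\label{eq:quadratic}
  \iint\rho(y,y')\,Q(\diff y)Q(\diff y')\le\phi(Q).
\end{equation}
Taking for $Q$ the conditional law gives the second inequality. For the first, realize $Y'$ as a Borel function of $X_{D\sm A}$ and of a uniform variable independent of $X$. Fix that variable at a value where the expected loss does not exceed its mean.
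\end{proof}

\begin{theorem}\label{thm:main}
Let $\phi$ be a regular Dirac test, and consider the models with independent inputs. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item \emph{The test is erratic.} For every $d$ there is $\eps>0$ such that every profile with $|v(A)-1|\le\eps$ for all $A\ne\emptyset$ is attained. In particular, every ranking of the nonempty subsets occurs.
\item \emph{The test is universal.} The function $\tau$ is always nondecreasing and, for every $d$, every capacity that propagates ties is attained.
\item \emph{The test is stable.} The function $\tau$ is always nondecreasing, and there are finite $k$ and $\gamma$, depending on $\phi$ only, such that for every model and every $A\ne\emptyset$,
\begin{align}
  \tau(A)&\le|A|^\gamma\max_{B\subset A,\ |B|\le k}\tau(B),\label{eq:stable}\\
  \expec\rho\bigl(f(X),f(X'_A,X_{D\sm A})\bigr)&\le|A|^\gamma\max_{i\in A}\tau(\{i\}),\label{eq:freeze}
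\end{align}
where $X'$ is an independent copy of $X$.
\end{enumerate}
Case (i) occurs if $\phi$ is not a Jensen test, case (ii) if it is a Jensen test of infinite order, and case (iii) if it is a Jensen test of finite order. The least possible $k$ in~\eqref{eq:stable} is the order. In (i) and (ii) the inputs can be taken uniform on $[0,1]$.
\end{theorem}

The main point is that the failure of~\eqref{eq:stable} forces (ii). That failure only supplies profiles close to the one that vanishes on all proper subsets. From these we must build all the others, without changing the test and without making the inputs dependent.

\subsection{Examples}

\begin{example}\label{ex:powers}
Let $\cY=[0,1]$ and $\phi=\var^\beta$, where $\beta>0$. This test is regular. If $\beta>1$ it is not concave on Bernoulli laws, so it is erratic. If $\beta\le1$ it is a Jensen test.

If $\beta=1$ it is stable. Indeed $\expec(Y\mid Z_1)$ and $\expec(Y\mid Z_2)$ are uncorrelated for independent signals, so their variances sum to at most $\var Y$, that is,
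\begin{equation}\label{eq:es}
  \var Y\le\expec\var(Y\mid Z_1)+\expec\var(Y\mid Z_2).
\end{equation}
If $\beta<1$ it is universal. Take $Y=Z_1\cdots Z_m$ with $m\ge2$ independent Bernoulli variables of mean $t$. Then $V(Y\mid Z_j)/V(Y)\sim t^{1-\beta}$ as $t\to0$, so the order is infinite.
\end{example}

\begin{example}
Condition (R2) cannot be dropped. Let $\phi$ equal $1$ at every law that is not a Dirac measure. This is a Jensen test. The product $f(X)=X_1\cdots X_d$ of independent Bernoulli inputs of mean $t$ gives $\tau(D)=1$ and $\tau(A)\le t$ for $A\ne D$, so (iii) fails. For $d=3$, the events that $X_1$ and that $X_2$ leave the output undetermined are independent. Hence $\tau(\{3\})\le\tau(\{2,3\})\tau(\{1,3\})$ for every model with independent inputs, and (ii) fails too.
\end{example}

\section{From signals to inputs}
\label{sec:proof}

Theorem~\ref{thm:main} is proved here. We first show how to hand an independent signal to each subset of inputs. The three cases are then treated in turn, for a regular test $\phi$.

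\subsection{The method of sharing}

The next lemma is additive secret sharing. A related representation of independent signals on a cube appears in~\cite{he}.

\begin{lemma}\label{lem:share}
Let $\emptyset\ne D_0\subset D$, and let $\cO$ be a family of nonempty proper subsets of $D_0$. Let $G_C$, $C\in\cO$, be independent signals, and let $V(Y)<\infty$. There is a model with independent uniform inputs such that, for all $B\subset D$,
\[
  \tau(D\sm B)=
  \begin{cases}
    0&\text{if }D_0\subset B,\\
    V\bigl(Y\mid(G_C)_{C\in\cO,\,C\subset B}\bigr)&\text{otherwise.}
  \end{cases}
\]
\end{lemma}

\begin{proof}
For $C\in\cO\cup\{D_0\}$ and $i\in C$, take independent uniform variables $U_{C,i}$, and put $U_C=\sum_{i\in C}U_{C,i}\bmod1$. The $U_C$ are independent and uniform. The given joint law can thus be realized as $G_C=g_C(U_C)$ and $Y=F((G_C)_{C\in\cO},U_{D_0})$ with Borel maps. For $i\in D_0$, let $X_i$ encode $(U_{C,i})_{C\ni i}$ by interleaving digits. The other inputs are unused uniform variables. Then $Y$ is almost surely a Borel function of $X$.

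Knowing $X_B$ amounts to knowing the $U_C$ with $C\subset B$, together with at most $|C|-1$ of the variables $U_{C,i}$ for each $C$. The latter are jointly independent of all the sums and can be ignored. If $D_0\subset B$, the output is known. Otherwise its conditional law depends on the known sums only through the corresponding $G_C$.
\end{proof}

\subsection{Tests that violate Jensen's inequality}
\label{sec:erratic}

Suppose that $M_+$ has mean $Q$ and that $\expec\phi(M_+)>\phi(Q)$. Then $\phi(Q)$ is finite. It is also positive, since $M_+=Q$ almost surely if $Q$ is a Dirac measure. Let $M_-$ be the Dirac measure at a point drawn from $Q$, and put
\[
  c_\pm(t)=\expec\phi(tQ+(1-t)M_\pm)-\phi(Q).
\]
These numbers are finite by (R1), and $c_+(0)>0>c_-(0)$.

Both functions are continuous at $0$. To see this, let $M=M_\pm$. By (R1) and (R2), $\phi(tQ+(1-t)M)$ is almost surely continuous in $t$. Choose measurably a rational $T=T(M)\in[0,1/2]$ at which it is within $1$ of its maximum over $[0,1/2]$, and put $M'=TQ+(1-T)M$. Under the probability with density proportional to $1/(1-T)$, the mean of $M'$ is $Q$. This density is at least $1/2$, so (R1) gives $\expec\phi(M')<\infty$. Dominated convergence applies.

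Fix $t_0\in(0,1)$ such that $c_+>0>c_-$ on $[0,t_0]$. The case $d=1$ being trivial, let $\cO$ consist of the $N=2^d-2$ nonempty proper subsets of $D$, and put $\lambda=t_0/N$. Let $a_C\in[-1,1]$, $C\in\cO$, be parameters, with positive and negative parts $a_C^+$ and $a_C^-$.

Take independent signals $G_C=(I_C,M_C)$. Here $I_C$ is Bernoulli with mean $\lambda$. Independently, $M_C$ is a copy of $M_+$ with probability $a_C^+$, a copy of $M_-$ with probability $a_C^-$, and equal to $Q$ otherwise. Given all the signals, draw $Y$ from $M_C$ if $C$ is the only index with $I_C=1$, and from $Q$ in all other cases. Then $Y$ has law $Q$.

Let $B\in\cO$, and condition on the $n_B=2^{|B|}-1$ signals $G_C$ with $C\subset B$. The conditional law of $Y$ is $Q$ unless exactly one of them has $I_C=1$. In that case it is $t_BQ+(1-t_B)M_C$, where $t_B=1-(1-\lambda)^{N-n_B}\le t_0$. Lemma~\ref{lem:share} with $D_0=D$ therefore yields a model with $\tau(D)=\phi(Q)$ and
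\[
  \tau(D\sm B)-\phi(Q)=\lambda(1-\lambda)^{n_B-1}
  \sum_{\emptyset\ne C\subset B}\bigl(a_C^+c_+(t_B)+a_C^-c_-(t_B)\bigr).
\]
As a function of $a_B$, the term $C=B$ is a homeomorphism of $\real$ fixing $0$. For prescribed left-hand sides we can thus solve for the $a_B$ in order of increasing $|B|$. The solution tends to zero with the left-hand sides, so it lies in $[-1,1]^N$ when they are small. This proves (i).

\subsection{Tests of finite order}
\label{sec:stable}

Let $\phi$ be a Jensen test satisfying~\eqref{eq:order}, and put $m=k+1$. Inequality~\eqref{eq:stable} is trivial if $|A|\le k$. If $n=|A|>k$, split $A$ into $m$ blocks $A_j$, each of size at least $\lfloor n/m\rfloor\ge n/(2m)$. Apply~\eqref{eq:order} to the signals $X_{A_j}$ conditionally on $X_{D\sm A}$, which is allowed because $\tau(A)<\infty$. Integration gives
\[
  \tau(A)\le K\sum_{j=1}^m\tau(A\sm A_j).
\]
Then~\eqref{eq:stable} follows by induction on $n$, for any $\gamma\ge0$ such that $Km(1-1/(2m))^\gamma\le1$.

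Next let $a,b,c\in\cY$, and let $Z_1,\dots,Z_m$ be independent fair bits. Put $Y=b$ if they all equal $0$, $Y=c$ if they all equal $1$, and $Y=a$ otherwise. By (R2), $V(Y)$ is finite. Concavity gives $V(Y)\ge2^{1-m}\rho(b,c)$ and $V(Y\mid Z_j)\le\rho(a,b)+\rho(a,c)$. With $K'=2^{m-1}mK$ we obtain
\begin{equation}\label{eq:triangle}
  \rho(b,c)\le K'\bigl(\rho(a,b)+\rho(a,c)\bigr).
\end{equation}
Let $e(A)$ be the left-hand side of~\eqref{eq:freeze}. For disjoint $A$ and $B$, resample first $X_A$ and then $X_B$. By independence and~\eqref{eq:triangle}, $e(A\cup B)\le K'(e(A)+e(B))$. Moreover $e(\{i\})\le\tau(\{i\})$ by Proposition~\ref{prop:error}. A set of size $n\ge2$ splits into two sets of size at most $2n/3$. Hence~\eqref{eq:freeze} follows by induction as soon as $2K'(2/3)^\gamma\le1$. This proves (iii).

\subsection{Tests of infinite order}
\label{sec:universal}

Let $\phi$ be a Jensen test of infinite order. The key step is to build independent signals of prescribed quality such that any group of them is hardly better than its best member.

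\begin{lemma}\label{lem:ladder}
Let $u_1,\dots,u_N,\delta\in(0,1)$. There are an output $Y$ with $0<V(Y)<\infty$ and independent signals $G_1,\dots,G_N$ such that
\[
  \left|\frac{V(Y\mid G_J)}{V(Y)}-\min_{j\in J}u_j\right|\le\delta
  \qquad(\emptyset\ne J\subset\{1,\dots,N\}).
\]
\end{lemma}

\begin{proof}
We may assume that $N\ge2$ and $u_1\ge\dots\ge u_N$. Put
\[
  c=u_N,\qquad\eta=\frac{c\delta}{6N},\qquad\theta=\eta^N,\qquad\eps=\frac{c^2}{3}.
\]
Choose an integer $L>2/(\delta^2\theta)$ and put $m=N^L$. Since the order is infinite, there are an output $Y$ and independent signals $Z_1,\dots,Z_m$ with $0<V(Y)<\infty$ and $V(Y\mid Z_j)\le\eps V(Y)$ for all $j$. Multiply $\phi$ by a constant so that $V(Y)=1$.

Let $Q$ be the law of $Y$. For $S\subset\{1,\dots,m\}$, let $M_S(z)$ be its conditional law given $Z_S=z_S$, and put
\[
  W(S,t)=\expec\phi\bigl(tQ+(1-t)M_S(Z)\bigr)\qquad(0\le t\le1).
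\]
Jensen's inequality, applied conditionally, shows that $W(S,t)$ is nonincreasing in $S$. In particular it lies in $[0,1]$. It is concave in $t$ and equals $1$ at $t=1$. It is therefore nondecreasing in $t$, and $(1/\theta)$-Lipschitz on $[\theta,1]$. Also $W(S,0)\le\eps$ if $S\ne\emptyset$.

\medskip\noindent
\emph{First case: $W(S,\theta)<c$ for every $S\ne\emptyset$.}
Cut $\{1,\dots,m\}$ into $N$ equal parts, cut each part likewise, and continue for $L$ levels. Some set $S$ of this tree, with parts $S_1,\dots,S_N$, satisfies
\begin{equation}\label{eq:flat}
  \int_0^1\bigl(W(S_n,t)-W(S,t)\bigr)\,\diff t\le\frac1L\qquad(n=1,\dots,N).
\end{equation}
Otherwise we could descend the tree while raising the integral of $W$ by more than $1/L$ at each of $L$ steps, which is impossible.

The integrand in~\eqref{eq:flat} is nonnegative and vanishes at $1$. On $[\theta,1]$ it is $(1/\theta)$-Lipschitz, being the difference of two nondecreasing functions with this property. If it exceeded $\delta$ somewhere in $[\theta,1]$, its integral would be at least $\delta^2\theta/2>1/L$. Hence
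\begin{equation}\label{eq:close}
  W(S_n,t)\le W(S,t)+\delta\qquad(\theta\le t\le1).
\end{equation}
Let $t_n\in(\theta,1)$ be the least solution of $W(S,t)=u_n$. Then $t_1\ge\dots\ge t_N$.

Take a copy $Z'$ of $Z$ and a uniform variable $U$, with $(Y,Z)$, $Z'$ and $U$ independent. Define
\[
  G_n=\begin{cases}Z_{S_n}&\text{if }U>t_n,\\ Z'_{S_n}&\text{if }U\le t_n.\end{cases}
\]
Whatever the value of $U$, the vector $G=(G_1,\dots,G_N)$ has the law of $Z_S$. Thus the $G_n$ are independent, and $G$ is independent of $U$.

Fix $J$ and let $n=\max J$. Let $R(s)$ be the union of the $S_j$ with $j\in J$ and $t_j<s$; it is empty for $s\le t_n$. Given $G_J$ and $U=s$, the law of $Y$ is $M_{R(s)}(G)$. Integrating over $s$,
\[
  \law(Y\mid G_J)=\frac1{1-t_n}\int_{t_n}^1\bigl(t_nQ+(1-t_n)M_{R(s)}(G)\bigr)\,\diff s.
\]
This is a finite mixture and $R(s)\subset S$, so concavity gives $V(Y\mid G_J)\ge W(S,t_n)=u_n$. The same formula for $J=\{n\}$, together with~\eqref{eq:close}, gives
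\[
  V(Y\mid G_J)\le V(Y\mid G_n)=W(S_n,t_n)\le u_n+\delta.
\]

\medskip\noindent
\emph{Second case: $W(S,\theta)\ge c$ for some $S\ne\emptyset$.}
Put $h_z(t)=\phi(tQ+(1-t)M_S(z))$. The integrable variable
\[
  h_Z(\theta)-\frac c3\left(\frac{h_Z(0)}\eps+h_Z(1/2)\right)
\]
has mean at least $c/3$. Fix a value $z$ at which it is positive and its terms are finite. Write $h=h_z$ and $H=h(\theta)$. Then
\[
  0<H<\infty,\qquad h(0)<cH,\qquad 0\le h\le2h(1/2)\le6H/c.
\]
By (R2), $h$ is continuous. Let $s_n\in(0,\theta)$ be the least solution of $h(s)=u_nH$. With $s_0=\theta$ and $s_{N+1}=0$, the sequence $s_0,\dots,s_{N+1}$ is nonincreasing.

Let $G_1,\dots,G_N$ be independent Bernoulli variables of mean $\eta$, and put
\[
  p=\sum_{r=1}^{N+1}(s_{r-1}-s_r)\prod_{j=r}^N\frac{G_j}\eta,
\]
an empty product being $1$. Then $0\le p\le\theta\eta^{-N}=1$ and $\expec p=\theta$. Given $G$, draw a new output $Y$ from $pQ+(1-p)M_S(z)$. We have $V(Y)=H$ and $V(Y\mid G_J)=\expec h(\expec(p\mid G_J))$.

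Let $n=\max J$. With probability at least $1-N\eta$, all the $G_j$ with $j\in J$ vanish. On this event the terms $r\le n$ of $p$ are zero, while the other terms do not involve $G_J$. There $\expec(p\mid G_J)=s_n$. Therefore
\[
  |V(Y\mid G_J)-u_nH|\le N\eta\cdot6H/c=\delta H.\qedhere
\]
\end{proof}

We now remove the error $\delta$. Let $v$ be a capacity that propagates ties, and put $u(B)=v(D\sm B)$. Call $B$ \emph{reduced} if $u(C)>u(B)$ for every $C\subsetneq B$. For any $B$, let $B^\circ$ be a minimal subset of $B$ with $u(B^\circ)=u(B)$. This set is reduced. It contains every reduced $C\subset B$, because~\eqref{eq:ties} gives $u(B^\circ\cap C)=u(B\cap C)=u(C)$.

Put $D_0=D^\circ$, which is nonempty. Let $\cO$ be the family of reduced sets other than $\emptyset$ and $D_0$. Choose $\delta>0$ such that $2\delta<u(C)-u(B)$ for all reduced sets $C\subsetneq B$. Apply Lemma~\ref{lem:ladder} to the numbers $u(B)-\delta$, $B\in\cO$, which lie in $(0,1)$. (If $\cO$ is empty, any $Y$ with $0<V(Y)<\infty$ will do.) After normalizing $V(Y)=1$ we have
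\begin{equation}\label{eq:sandwich}
  \min_{C\in J}u(C)-2\delta\le V(Y\mid G_J)\le\min_{C\in J}u(C)
  \qquad(\emptyset\ne J\subset\cO).
\end{equation}

Using independent coins, let $\widetilde G_B$ equal $G_B$ with probability $\lambda_B$ and a blank symbol otherwise. These signals are still independent. For $B\in\cO$, the number
\[
  V_B=V\bigl(Y\mid(\widetilde G_C)_{C\in\cO,\,C\subset B}\bigr)
\]
is the average of $V(Y\mid G_J)$ over the random set $J$ of indices $C\subset B$ that are not blank. It depends only on the $\lambda_C$ with $C\subset B$, and it is affine in $\lambda_B$. By~\eqref{eq:sandwich}, $V_B\le u(B)$ if $\lambda_B=1$. If $\lambda_B=0$, then $J$ is empty or consists of proper subsets of $B$, so $V_B>u(B)$. We can thus choose the $\lambda_B$, in order of increasing $|B|$, so that $V_B=u(B)$ for all $B\in\cO$.

Apply Lemma~\ref{lem:share} to the signals $\widetilde G_B$. If $D_0\subset B$, then $\tau(D\sm B)=0=u(B)$. Otherwise $B^\circ\in\cO\cup\{\emptyset\}$, and $B$ contains the same members of $\cO$ as $B^\circ$, so $\tau(D\sm B)=u(B^\circ)=u(B)$. Thus $v$ is attained, which proves (ii).

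\subsection{Back to the trichotomy}

Sections~\ref{sec:erratic} to~\ref{sec:universal} show that one of the three cases holds. Case (i) excludes the others, since it yields a profile that is not monotone. Cases (ii) and (iii) exclude each other: for $d=k+1$ and small $\eps>0$, the capacity given by $v(A)=\eps|A|$ for $A\ne D$ is strictly increasing and violates~\eqref{eq:stable}.

Finally, \eqref{eq:stable} implies~\eqref{eq:order} with the same $k$. To see this, apply Lemma~\ref{lem:share} with $d=k+1$, $D_0=D$ and $G_{\{j\}}=Z_j$, so that $\tau(D\sm\{j\})=V(Y\mid Z_j)$. The proof of Theorem~\ref{thm:main} is complete.

\section{Recognizing the kind of a test}
\label{sec:criteria}

Every finite order occurs (Appendix~\ref{sec:orders}). With finitely many output values, however, the order is $1$ or infinite, and it can be read off the test. Note that order $1$ means $\tau(A\cup B)\le K(\tau(A)+\tau(B))$ for all models with independent inputs.

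\subsection{Finitely many output values}

For distinct $a,b\in\cY$, put $h_{ab}(t)=\phi((1-t)\delta_a+t\delta_b)$.

\begin{theorem}\label{thm:finite}
Let $\cY$ be finite, and let $\phi$ be a finite, continuous and concave Dirac test. Suppose that, for some $K_0<\infty$ and all $a\ne b$,
\begin{align}
  h_{ab}(t^2)&\le K_0\,t\,h_{ab}(t)&&(0<t\le1/2),\label{eq:c1}\\
  \phi(Q)&\le K_0\sum_{y\ne a}h_{ay}(Q\{y\})&&(Q\{a\}\ge1/2).\label{eq:c2}
\end{align}
Then $\phi$ is stable of order $1$. If there is no such $K_0$, then $\phi$ is universal.
\end{theorem}

\begin{proof}
The test is a regular Jensen test. By Theorem~\ref{thm:main} it suffices to show that a finite order implies the two inequalities, and that they imply order $1$. Put $q=|\cY|$ and $g_{ab}(t)=h_{ab}(t)/t$. This function is nonincreasing, and~\eqref{eq:c1} reads $g_{ab}(t^2)\le K_0g_{ab}(t)$.

Assume~\eqref{eq:order}, and put $m=k+1$. Let the $Z_j$ be Bernoulli with mean $s^{1/m}$. Put $Y=b$ if they all equal $1$, and $Y=a$ otherwise. Then~\eqref{eq:order} becomes $g_{ab}(s)\le Km\,g_{ab}(s^{1-1/m})$. Iterating $m$ times and using $(1-1/m)^m\le1/2$ gives~\eqref{eq:c1}.

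Next let $Q\{a\}\ge1/2$. If $Q\{b\}>q^{-m}$ for some $b\ne a$, the sum in~\eqref{eq:c2} is bounded away from zero, which suffices because $\phi$ is bounded. Otherwise let the $Z_j$ be uniform on $\cY$. When they all equal the same $b\ne a$, put $Y=b$ with probability $q^mQ\{b\}$. In all other cases put $Y=a$. Then $Y$ has law $Q$, and
\[
  V(Y\mid Z_j)=\frac1q\sum_{b\ne a}h_{ab}(qQ\{b\})\le\sum_{b\ne a}h_{ab}(Q\{b\}).
\]
This gives~\eqref{eq:c2}.

Conversely, assume~\eqref{eq:c1} and~\eqref{eq:c2}. Below, $\lesssim$ hides constants that depend on $\phi$ only. Let $Z_1,Z_2$ be independent signals, $M_j=\law(Y\mid Z_j)$ and $T=V(Y\mid Z_1)+V(Y\mid Z_2)$. Let $a$ be a most likely value of $Y$, and put $p=\Pr\{Y\ne a\}$.

By~\eqref{eq:quadratic}, $P\{a\}(1-P\{a\})\lesssim\phi(P)$ for every law $P$. Applying~\eqref{eq:es} to the indicator of $\{Y=a\}$, we get $p/q\le p(1-p)\lesssim T$. If $p>1/2$, it follows that $V(Y)\lesssim T$. Otherwise, by~\eqref{eq:c2}, it is enough to show that $h_{ab}(s)\lesssim T$ for $b\ne a$ and $s=\Pr\{Y=b\}$.

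By~\eqref{eq:c1} and boundedness, $h_{ab}(s)\lesssim\sqrt s$. If $s\le64p^2$ or $s>8^{-4}$, then $\sqrt s\le64p$ and we are done. Suppose then that $64p^2<s\le8^{-4}$. Consider the events
\[
  F_j=\{M_j\{a\}\ge1/2,\ M_j\{b\}\le4\sqrt s\}\qquad(j=1,2).
\]
By Markov's inequality, each fails with probability at most $2p+\sqrt s/4\le\sqrt s/2$. By independence, both fail with probability at most $s/4$. Hence $\Pr(\{Y=b\}\cap F_j)\ge3s/8$ for some $j$.

On $F_j$ put $\lambda=M_j\{a,b\}$, so that $M_j\{b\}/\lambda\le8\sqrt s\le s^{1/4}$. Concavity and two uses of~\eqref{eq:c1} give
\[
  \phi(M_j)\ge\lambda h_{ab}(M_j\{b\}/\lambda)\ge M_j\{b\}\,g_{ab}(s^{1/4})\ge M_j\{b\}\,g_{ab}(s)/K_0^2.
\]
Integrating over $F_j$ yields $T\ge3h_{ab}(s)/(8K_0^2)$.
\end{proof}

\subsection{Examples on the real line}

Let now $\cY=\real$.

\begin{example}
Let $h$ be continuous and concave on $[0,1]$, zero at the endpoints and positive between them. Put
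\[
  \phi(Q)=\int_\real h\bigl(Q((-\infty,y])\bigr)\,\diff y.
\]
This is a Jensen test by Fubini's theorem. Condition (R2) follows by dominated convergence, since $h$ is monotone near each endpoint.

If $h(t)$ and $h(1-t)$ both satisfy~\eqref{eq:c1}, the order is $1$. Indeed~\eqref{eq:c2} is automatic for two output values, so we can apply Theorem~\ref{thm:finite} to the indicator of $\{Y\le y\}$ and integrate over $y$. Otherwise two-valued outputs already make the order infinite, and $\phi$ is universal. The quantile-based indices of~\cite{fort} correspond to $h(t)=\min\{(1-\alpha)t,\alpha(1-t)\}$. They are stable of order $1$ for every $\alpha\in(0,1)$.
\end{example}

\begin{example}
Let $\ell$ be continuous and strictly increasing on $[0,\infty)$, with $\ell(0)=0$ and $\ell(r+1)/(1+\ell(r))$ bounded. Put
\[
  \phi(Q)=\inf_{y\in\real}\int\ell(|y-y'|)\,Q(\diff y').
\]
The integral is either infinite for all $y$, or finite and continuous in $y$. The infimum can thus be taken over the rationals, and $\phi$ is a Jensen test. On a segment as in (R2) it is an infimum of finite affine functions, so it is concave and upper semicontinuous, hence continuous.

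The order is $1$ if $\ell(2r)/\ell(r)$ is bounded, and $\phi$ is universal otherwise. Indeed $\rho(y,y')$ lies between $\ell(|y-y'|/2)/2$ and $\ell(|y-y'|/2)$. If the order is finite, \eqref{eq:triangle} at the points $-2r,0,2r$ therefore bounds the ratio.

Conversely, if the ratio is bounded, $\ell(|y-y'|)$ satisfies the triangle inequality up to a constant. Take nearly optimal predictors $g_j(Z_j)$ of $Y$ from two independent signals, and let $T$ be the sum of their expected losses. Then $\expec\ell(|g_1(Z_1)-g_2(Z_2)|)\lesssim T$. By independence the same bound holds with $g_2(Z_2)$ replaced by some constant $y$. Hence $V(Y)\le\expec\ell(|Y-y|)\lesssim T$.

Thus all power losses are stable, whereas $\ell(r)=e^r-1$ is universal.
\end{example}

For the standard deviation, the class of capacities in Theorem~\ref{thm:main}(ii) cannot be enlarged.

\begin{proposition}\label{prop:sd}
Let $\phi=\var^\beta$ with $0<\beta<1$. A profile is attained with independent inputs if and only if it is a capacity that propagates ties.
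\end{proposition}

\begin{proof}
The test is a regular Jensen test, of infinite order by Example~\ref{ex:powers}. Only the necessity of~\eqref{eq:ties} remains. Let $Y=f(X)$ and $A\subset A'$. We have
\begin{align*}
  \var(Y\mid X_{D\sm A'})^\beta
  &\ge\expec\bigl(\var(Y\mid X_{D\sm A})\mid X_{D\sm A'}\bigr)^\beta\\
  &\ge\expec\bigl(\var(Y\mid X_{D\sm A})^\beta\mid X_{D\sm A'}\bigr).
\end{align*}
If $\tau(A)=\tau(A')$, both are almost sure equalities. The first shows that $\expec(Y\mid X_{D\sm A})$ is a function of $X_{D\sm A'}$. By strict concavity, the second shows the same for $\var(Y\mid X_{D\sm A})$. Hence $\expec(Y^r\mid X_{D\sm A})=\expec(Y^r\mid X_{D\sm A'})$ for $r=1,2$. Since the inputs are independent, conditioning on $X_{D\sm C}$ gives the same identities for $A\cup C$ and $A'\cup C$. Thus $\tau(A\cup C)=\tau(A'\cup C)$.
\end{proof}

\section{Return to dependent inputs}
\label{sec:dependent}

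Mazo's theorem allows any distribution of the inputs. If $f$ may be chosen too, secret sharing~\cite{ito,farras} shows that every capacity $v$ is attained, by any test with $0<\phi(Q)<\infty$ for some $Q$. Take independent uniform variables $T$ and $U_A$, $A\ne\emptyset$. Let $X_i$ encode $T$ and $(U_A)_{A\ni i}$. Let the output be the quantile function of $Q$ evaluated at $\sum_{A:v(A)>T}U_A\bmod1$. For $A\ne D$, its law given $X_{D\sm A}$ is $Q$ if $v(A)>T$ and a Dirac measure otherwise. Hence $\tau=\phi(Q)v$.

Such an $f$ is far from any model met in practice. The next theorem shows that it is not needed.

\begin{theorem}\label{thm:dependent}
Let $\phi$ be a concave Dirac test on $\real$ that is finite on two-point laws. Let $f$ be continuously differentiable near a point $x^0$ at which none of its partial derivatives vanishes. Every strictly increasing capacity is attained by $(f,X)$ for some $X$, which can be confined to any given neighbourhood of $x^0$.
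\end{theorem}

\begin{proof}
The case $d=1$ is trivial, so let $d\ge2$. Change each input affinely, and translate the output and the test, so that $x^0=0$, $f(0)=0$ and $\nabla f(0)=(1,\dots,1)$. Put $\sigma(x)=x_1+\dots+x_d$.

\emph{Reduction.} Let $w_1,\dots,w_r$ be the capacities with values in $\{0,1\}$. Every capacity is an average of the indicators of its level sets, so the capacities form the convex hull of the $w_j$. A strictly increasing $v$ is interior to this hull in the space of profiles. There is thus an integer $L$ such that $v$ is a convex combination of any profiles $v_j$ satisfying $|v_j-w_j|\le2/L$.

For each $j$ we construct an input law that attains such a $v_j$. The output will be uniform on $\{0,\eps\}$, with the same $\eps$ for all $j$, and each single input will reveal $j$. A mixture of these laws then attains the corresponding mixture of the $v_j$, which proves the theorem.

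\emph{The linear model.} For each $A\ne\emptyset$ choose $e^A\in\real^d$, supported on $A$, with $\sigma(e^A)=1$. Choose also $e^0$ with $\sigma(e^0)=0$. For a generic choice and each $i$, the numbers $e^0_i$ and $e^A_i$, $A\ni i$, are linearly independent over the rationals.

Fix $j$ and put $\cU=\{A:w_j(A)=1\}$. Let $I$ be a fair bit, and let $n_A$, $A\in\cU\sm\{D\}$, be uniform on $\{1,\dots,L\}$, all independent. Define $n_D$ by $\sum_{A\in\cU}n_A=I$, and put
\[
  \xi=je^0+\sum_{A\in\cU}n_Ae^A.
\]
Then $\sigma(\xi)=I$, and $\xi_i$ determines $j$ and all the $n_A$ with $i\in A$.

If $A\notin\cU$, no member of $\cU$ is contained in $A$, so $\xi_{D\sm A}$ determines $I$. If $A\in\cU$, then $\xi_{D\sm A}$ is a function of $(n_B)_{B\ne A}$. Its laws given $I=0$ and $I=1$ are then within total variation distance $1/L$. This is trivial for $A=D$, and otherwise follows by shifting $n_A$ by one.

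\emph{The function $f$.} Choose $\kappa>0$ so that the finitely many values of each $\xi_i$, over all $j$, are more than $4\kappa$ apart. Let $\zeta$ be independent of the rest and uniform on $\{x:\sigma(x)=0,\ \|x\|\le\kappa\}$. As $\eps\to0$, the map
\[
  x\mapsto x+\bigl(f(\eps x)/\eps-\sigma(x)\bigr)(1,0,\dots,0)
\]
tends to the identity in $C^1$ on bounded sets. On any fixed ball it therefore has, for small $\eps$, a right inverse $\Psi_\eps$ that also tends to the identity in $C^1$. Put $X=\eps\Psi_\eps(\xi+\zeta)$. Then $f(X)=\eps\sigma(\xi+\zeta)=\eps I$. Let $v_j$ be the profile attained.

For small $\eps$ we have $|X_i/\eps-\xi_i|<2\kappa$, so $X_i$ determines $\xi_i$. Hence $X_i$ reveals $j$, and $v_j(A)=0$ for $A\notin\cU$.

Let $A\in\cU$ and $i\in A$. Given $\xi$, the vector $(\xi+\zeta)_{D\sm\{i\}}$ is uniform on a solid ellipsoid of $\real^{d-1}$, and $X_{D\sm\{i\}}/\eps$ is its image under a map that tends to the identity in $C^1$. By a change of variables, the total variation distance between the two laws tends to zero. For small $\eps$, the laws of $X_{D\sm A}$ given $I=0$ and $I=1$ are thus within distance $2/L$. Equivalently, $p=\Pr\{I=1\mid X_{D\sm A}\}$ satisfies $\expec|2p-1|\le2/L$.

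Put $h(t)=\phi((1-t)\delta_0+t\delta_\eps)/\rho(0,\eps)$. Concavity gives $h(t)\ge1-|2t-1|$ and $h(t)+h(1-t)\le2$, so $|h(t)-1|\le|2t-1|$. Therefore $|v_j(A)-1|=|\expec h(p)-1|\le2/L$.
\end{proof}

The hypothesis on $f$ holds, at a dense set of points, for every real-analytic function that depends on all its arguments. Strictness cannot be dropped. Take the variance, $Y=X_1+X_2$ and bounded inputs. If $\tau(\{1\})=\tau(\{2\})=\tau(D)$, then $Y$ is uncorrelated with both inputs, so $\var Y=0$.

\section{Conclusion}
\label{sec:conclusion}

All Dirac tests agree on which subsets are superfluous. For independent inputs, the regular ones fall into three kinds according to what their nonzero values can be.

With a stable test, small indices of singletons justify freezing the corresponding inputs together, by~\eqref{eq:freeze}. With a universal test, $\tau$ obeys no homogeneous linear inequality other than those implied by monotonicity and $\tau(\emptyset)=0$. The weighted factorial effects of~\cite{mazo} are linear in $\tau$, so their signs are then constrained by monotonicity alone. Replacing the variance by the standard deviation is enough to pass from the first situation to the second.

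With dependent inputs even the variance loses stability. By Theorem~\ref{thm:dependent}, the normalized total Sobol indices of a given smooth model with nonvanishing partial derivatives can be set to any strictly increasing capacity through the input distribution alone.

Two questions remain. We have not described the whole range of a general stable test, and we have not sought the best exponent $\gamma$. It would be useful to know, in particular, which tests satisfy $\tau(A)\le K\sum_{i\in A}\tau(\{i\})$ with $K$ independent of the dimension.

\appendix

\section{Every order occurs}
\label{sec:orders}

Let $k\ge2$ and $\cY=[0,1]^k$, which is Borel isomorphic to $\real$. Let $Q_1,\dots,Q_k$ be the marginals of $Q$, and put
\[
  \psi(Q)=Q\{y:Q_j\{y_j\}=0\text{ for all }j\},\qquad
  \phi(Q)=\psi(Q)+\sum_{j=1}^k\var(Q_j).
\]

\begin{proposition}
The functional $\phi$ is a regular Jensen test of order $k$.
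\end{proposition}

\begin{proof}
The functional $\psi$ is measurable, because $Q_j\{y_j\}$ is jointly measurable in $(Q,y)$. It is the minimum of $Q\{y:y_j\notin C\text{ for all }j\}$ over countable sets $C$, attained whenever $C$ contains the atoms of the marginals. It therefore satisfies Jensen's inequality and is affine on segments. So $\phi$ is a regular Jensen test.

Let $Z_1,\dots,Z_k$ be independent and uniform on $[0,1]$, and put $Y=\eps(Z_1,\dots,Z_k)$ with $0<\eps<1$. Then $V(Y)\ge1$ and $V(Y\mid Z_i)\le k\eps^2$. The order is thus at least $k$.

Now take any $Y$ and $k+1$ independent signals. Let $F_i$ be the event that no coordinate $Y_j$ is an atom of $\law(Y_j\mid Z_i)$. Its probability is $\expec\psi(\law(Y\mid Z_i))$. Outside the union of the $F_i$, there are $j$ and $i\ne i'$ such that $Y_j$ is an atom of both $\law(Y_j\mid Z_i)$ and $\law(Y_j\mid Z_{i'})$.

A fixed point that is not an atom of $\law(Y_j)$ is almost surely not an atom of $\law(Y_j\mid Z_{i'})$. Since $\law(Y_j\mid Z_i)$ has countably many atoms and $Z_i$ is independent of $Z_{i'}$, almost surely every common atom is an atom of $\law(Y_j)$. Hence $\psi(\law(Y))\le\sum_i\Pr(F_i)$. Adding~\eqref{eq:es} for each coordinate gives~\eqref{eq:order} with $K=1$.
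\end{proof}

\end{document}
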